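# A short proof of the oracle property of smooth-threshold generalized estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lian, Feng and Zhu (2013) showed that smooth-threshold generalized estimating equations (SGEE) have a $\sqrt n$-consistent solution with the oracle property. We give a short, self-contained proof in their setting: a fixed number of covariates, bounded cluster sizes, $\sqrt n$-consistent estimators of the correlation and scale parameters, and nonrandom tuning. The smoothness, moment and nonsingularity conditions that they leave implicit are written out. One mean value estimate turns the equations into a fixed point problem for an asymptotically constant map, which gives existence, rate and limit law together. The same argument shows that their condition $\sqrt n\lambda\to0$ can be weakened to $\lambda\to0$, and further.

*Keywords:* Longitudinal data; Generalized estimating equations; Smooth-threshold estimating equations; Oracle property; Contraction

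## 1. Introduction

Marginal generalized linear models describe the means of repeated measurements without specifying their joint law. Subject $i=1,\ldots,n$ contributes responses $Y_i=(y_{i1},\ldots,y_{im_i})^T$ and an $m_i\times p$ covariate matrix $X_i$ with rows $x_{it}^T$. For known functions $g$ and $\nu$, the mean and variance of $y_{it}$ are modeled by

$$\mu_{it}(\beta)=g(\beta^Tx_{it})\qquad\text{and}\qquad \phi\,\nu(\mu_{it}).\tag{1.1}$$

The usual estimator of $\beta$ solves the generalized estimating equations (GEE) of Liang and Zeger (1986).

Ueki (2009) introduced smooth-threshold estimating equations, which select variables without convex optimization and have the oracle property of Fan and Li (2001). Lai et al. (2011) adapted them to clustered single-index models, and Fu et al. (2020) studied a robust version with diverging dimension. Li et al. (2013) treated model (1.1) with estimated correlation and scale parameters. Their Theorems 1 and 2 are the subject of this note.

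Their proof, the only one of these theorems known to us, has two main stages. Existence comes from a sign condition on a sphere, checked through a decomposition into six terms and an appeal to the argument of Wang (2011). Normality comes from a second expansion, in which the nuisance estimators are treated again and the penalty is estimated separately in the score and in the Jacobian. The behavior of the initial estimator is quoted from Liang and Zeger (1986).

The proof below is simpler in three respects. First, the estimating function is linearized only once, jointly in the regression and nuisance parameters, before any estimator is substituted. Accounting for the nuisance estimators then amounts to multiplying two Lipschitz constants. Second, a single contraction both produces the solution and locates it to within $o_P(n^{-1/2})$. This removes the sign condition, the topological theorem behind it, and the second expansion. It also covers the initial and oracle estimators, so no theorem on GEE is quoted. Third, the penalty is handled by one elementary inequality, which does not require the thresholding weights to converge to zero.

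Several ingredients are known. Aitchison and Silvey (1958) obtained roots of likelihood equations from Brouwer's theorem. Yuan and Jennrich (1998) and Jacod and Sørensen (2017) used contractions for general estimating equations, and theirs is the closest method to ours. The latter paper treats existence, rate and limit law in separate theorems, whose hypotheses would still have to be verified for the plug-in estimators and the random penalty. That the derivative in the correlation parameter has mean zero is an observation of Liang and Zeger (1986). The ridge form (2.4) below appears in the algorithm of Li et al. (2013). For hard thresholding, and for reducing to the event of correct selection, see Pötscher and Leeb (2009) and Pötscher (1991, Lemma 1). What we add is the short route through these ideas and the wider tuning range that it gives.

Section 2 recalls the estimator and Section 3 states the results. Section 4 discusses the hypotheses, and Section 5 concludes. The proofs of the theorems are in the Appendix.

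## 2. Methodology

The dimension $p$ and the true value $\beta_0$ are fixed, the $m_i$ are bounded, and $n\to\infty$. Put

$$\mathcal A_0=\{j:\beta_{0j}\ne0\},\qquad b=\min_{j\in\mathcal A_0}|\beta_{0j}|.$$

If $\mathcal A_0$ is empty, then $b=\infty$ and statements about active coordinates are void. A subscript $\mathcal B$ denotes the subvector or principal submatrix indexed by $\mathcal B$. Norms are Euclidean or operator norms.

Let $R_i(\alpha)$ be the working correlation matrix, and write $\eta=(\alpha,\phi)$ and $\theta=(\beta,\eta)$. With the sign convention of Li et al. (2013), set

$$D_i=-\partial\mu_i/\partial\beta^T,\qquad A_i=\operatorname{diag}\{\phi\nu(\mu_{it})\},\qquad V_i=A_i^{1/2}R_i(\alpha)A_i^{1/2},\qquad W_i=D_i^TV_i^{-1},$$

where $\mu_i=(\mu_{i1},\ldots,\mu_{im_i})^T$. The estimating function is

$$U(\theta)=\sum_{i=1}^nU_i(\theta),\qquad U_i(\theta)=W_i(\theta)\{Y_i-\mu_i(\beta)\}.\tag{2.1}$$

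Given nuisance estimators $\hat\alpha(\beta,\phi)$ and $\hat\phi(\beta)$, define

$$\hat\eta(\beta)=\big(\hat\alpha\{\beta,\hat\phi(\beta)\},\ \hat\phi(\beta)\big),\qquad \hat U(\beta)=U\{\beta,\hat\eta(\beta)\}.$$

One may instead hold the factor $\phi$ in $A_i$ at its true value. The last coordinate of $\hat\eta$ is then constant, and the proofs are unchanged.

Take an initial estimator $\hat\beta^{(0)}$, a fixed $\gamma>0$ and a nonrandom sequence $\lambda=\lambda_n>0$. The SGEE are

$$(1-\hat\delta_j)\hat U_j(\beta)+\hat\delta_j\beta_j=0,\qquad \hat\delta_j=\min\{1,\lambda/|\hat\beta_j^{(0)}|^{1+\gamma}\},\qquad j=1,\ldots,p,\tag{2.2}$$

where $\hat U_j$ is the $j$th coordinate of $\hat U$. In terms of the threshold $\tau=\lambda^{1/(1+\gamma)}$, the selected set is

$$\mathcal A=\{j:\hat\delta_j\neq1\}=\{j:|\hat\beta^{(0)}_j|>\tau\}.\tag{2.3}$$

Dividing each selected equation by $1-\hat\delta_j$ shows that (2.2) is equivalent to

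$$\hat U_{\mathcal B}(\beta)+G\beta_{\mathcal B}=0,\qquad \beta_{\mathcal B^c}=0,\tag{2.4}$$

with $\mathcal B=\mathcal A$ and $G=\hat G:=\operatorname{diag}\{\hat\delta_j/(1-\hat\delta_j):j\in\mathcal A\}$. With $G=0$, the system (2.4) is the full GEE when $\mathcal B=\{1,\ldots,p\}$ and the oracle GEE when $\mathcal B=\mathcal A_0$. It therefore suffices to study (2.4).

## 3. Asymptotic properties

Let $\theta_0=(\beta_0,\alpha_0,\phi_0)$ with $\phi_0>0$. The matrix $R_i(\alpha_0)$ need not be the true correlation matrix. The three explicit hypotheses of Li et al. (2013) are:

1. $\hat\alpha(\beta_0,\phi_0)-\alpha_0=O_P(n^{-1/2})$;
2. $\hat\phi(\beta_0)-\phi_0=O_P(n^{-1/2})$;
3. $\|\partial\hat\alpha(\beta_0,\phi)/\partial\phi\|\le K_n=O_P(1)$ for all $\phi$ near $\phi_0$.

They also assume "mild regularity conditions" without listing them. We use the following explicit version, in which a dot denotes the Jacobian in $\theta$. The covariates may be fixed or random.

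**(C1)** The pairs $(X_i,Y_i)$ are independent, $E(Y_i\mid X_i)=\mu_i(\beta_0)$, and $\operatorname{Cov}(Y_i\mid X_i)$ is finite.

**(C2)** The functions $\mu_i$ and $W_i$ are continuously differentiable on a fixed ball about $\theta_0$. The sequences $\|U_i(\theta_0)\|^2$ and $\|\dot U_i(\theta_0)\|$ are uniformly integrable, and

$$\lim_{h\downarrow0}\ \sup_i\ E\sup_{\|\theta-\theta_0\|\le h}\|\dot U_i(\theta)-\dot U_i(\theta_0)\|=0.$$

**(C3)** There are nonrandom matrices $H$ and $M$, with $H$ positive definite, such that at $\theta_0$,

$$\frac1n\sum_{i=1}^nD_i^TV_i^{-1}D_i\xrightarrow{P}H,\qquad \frac1n\sum_{i=1}^nD_i^TV_i^{-1}\operatorname{Cov}(Y_i\mid X_i)V_i^{-1}D_i\xrightarrow{P}M.$$

**(C4)** For each fixed $C$, the Lipschitz constant of $\hat\eta$ on $\{\|\beta-\beta_0\|\le Cn^{-1/2}\}$ is $O_P(1)$.

Each condition corresponds to a step of the original proof. Conditions (C1) and (C2) justify its Taylor expansions and limit theorems, and (C3) supplies its limiting matrices. Condition (C4) replaces the $O_P(1)$ bound used there for the derivative of the plug-in estimator in $\beta$; see the factor $K$ in (A.8) of that paper.

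Li et al. (2013) assume

$$n^{1/2}\lambda\to0,\qquad n^{(1+\gamma)/2}\lambda\to\infty.\tag{3.1}$$

We need only

$$\sqrt n\,(b-\tau)\to\infty,\qquad \sqrt n\,\tau\to\infty.\tag{3.2}$$

The second conditions in (3.1) and (3.2) are equivalent, and the first in (3.2) holds whenever $\lambda\to0$. Thus (3.1) implies (3.2).

A *$\sqrt n$-consistent solution* of a system is a sequence of random vectors $\beta_0+O_P(n^{-1/2})$ that solve it with probability tending to one.

**Theorem 1 ($\sqrt n$-consistency).** *Assume hypotheses 1–3 and (C1)–(C4). Then the full GEE have a $\sqrt n$-consistent solution. Let $\hat\beta^{(0)}$ be this solution or any other $\sqrt n$-consistent estimator. If (3.2) holds, and in particular if (3.1) holds, then (2.2) has a $\sqrt n$-consistent solution $\hat\beta_{\lambda,\gamma}$. Any two such solutions agree with probability tending to one.*

The rate is printed as $O_P(n^{1/2})$ in Theorem 1 of Li et al. (2013). Their proof shows that $O_P(n^{-1/2})$ is meant, and this is the rate proved here.

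**Theorem 2 (Oracle property).** *Under all the assumptions of Theorem 1:*

*(i) $P(\mathcal A=\mathcal A_0)\to1$;*

*(ii) $\sqrt n(\hat\beta_{\lambda,\gamma}-\beta_0)_{\mathcal A_0}\xrightarrow{d}N(0,\Phi)$, where $\Phi=H_{\mathcal A_0}^{-1}M_{\mathcal A_0}H_{\mathcal A_0}^{-1}$. Moreover, the oracle GEE have a $\sqrt n$-consistent solution, and it differs from $\hat\beta_{\lambda,\gamma}$ by $o_P(n^{-1/2})$.*

By (C3), $\Phi$ is the limit of the sandwich matrix in Theorem 2 of Li et al. (2013).

## 4. Issues in applying the theorems

This section is not used in the proofs of Theorems 1 and 2.

### 4.1. The range of tuning parameters

Condition (3.2) admits even a constant $\lambda\in(0,b^{1+\gamma})$. The reason is that $U$ is a sum over $n$ subjects, so a bounded ridge term in (2.4) carries about the weight of one more subject. Outside degenerate cases, the range cannot be enlarged.

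**Proposition 1.** *Assume hypotheses 1–3 and (C1)–(C4), with $M$ positive definite and $0<|\mathcal A_0|<p$. Let $\hat\beta^{(0)}$ be the $\sqrt n$-consistent solution of the full GEE. Then $P(\mathcal A=\mathcal A_0)\to1$ implies (3.2).*

### 4.2. Checking the regularity conditions

Assume (C1) and the differentiability in (C2). For identically distributed subjects, the rest of (C2) follows by dominated convergence if $E\|U_1(\theta_0)\|^2<\infty$ and $\|\dot U_1\|$ has an integrable envelope near $\theta_0$. The covariates need not be bounded.

For a bounded fixed design, suppose that $g$ is $C^2$, that $\nu\circ g$ is positive and $C^1$, and that the responses have bounded fourth moments. Suppose also that the $R_i(\alpha)^{-1}$ and their first derivatives are uniformly bounded and equicontinuous near $\alpha_0$. Then the same holds for $\mu_i$, $W_i$ and their first derivatives near $\theta_0$. Since $U_i$ is affine in $Y_i$, (C2) follows.

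For the usual moment estimators, $\hat\phi(\beta)$ and the entries of $\phi\,\hat\alpha(\beta,\phi)$ are sums of products of two residuals $(y_{it}-\mu_{it})/\nu(\mu_{it})^{1/2}$ from the same subject, with divisors of order $n$. Suppose that near $\beta_0$ these products and their gradients have envelopes with uniformly bounded means, as they do in the fixed design above. By Markov's inequality, the normalized sums and their gradients are uniformly $O_P(1)$. Hypothesis 2 then gives $\hat\phi(\beta)\to\phi_0>0$ in probability, uniformly on the balls in (C4), and the quotient rule gives (C4).

## 5. Concluding remarks

The SGEE estimator thresholds the initial estimator and then refits with a ridge term. Under (3.2) the first step finds the true model, and the ridge matrix is $o_P(\sqrt n)$, too small to affect the limit law. Like the original theorems, ours are pointwise in $\beta_0$ and concern solutions near it. They do not cover diverging $p$ or data-driven tuning. For general penalized estimating equations in growing dimension, see Gauss and Nagler (2024).

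## Appendix. Proof of the theorems

Besides elementary calculus and probability, we use three textbook facts.

- *Weak law.* Averages of independent, centered, uniformly integrable variables tend to zero in probability.
- *Central limit theorem.* If independent centered vectors have uniformly integrable squared norms and their average covariance tends to $M$, then their sum divided by $\sqrt n$ tends in law to $N(0,M)$.
- *Contraction principle.* A contraction of a closed Euclidean ball into itself has a unique fixed point, which is the limit of its iterates.

Call a sequence of random maps $r_n$ *negligible* if $r_n(0)=o_P(1)$ and, for every fixed $C$, its Lipschitz constant on $\{\|u\|\le C\}$ is $o_P(1)$. A Lipschitz constant is taken to be infinite if the map is not defined on the whole ball. The same bound then holds for a random radius $C_n=O_P(1)$, because $P(C_n>C)$ can be made arbitrarily small. Consequently $\sup_{\|u\|\le C_n}\|r_n(u)\|=o_P(1)$.

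Hypotheses 1–3 and (C1)–(C4) are in force, and $Z_n=n^{-1/2}U(\theta_0)$.

**Lemma 1.** *We have $Z_n\xrightarrow{d}N(0,M)$ and*

$$n^{-1/2}\hat U(\beta_0+n^{-1/2}u)=Z_n+Hu+r_n(u),\qquad r_n\text{ negligible}.\tag{A.1}$$

**Proof.** The $U_i(\theta_0)$ are independent and centered. The second average in (C3) is uniformly integrable by (C2), so its mean $\operatorname{Cov}(Z_n)$ tends to $M$. The central limit theorem gives the first claim.

Differentiate (2.1) by the product rule. At $\theta_0$ the factor $Y_i-\mu_i$ has conditional mean zero, so in blocks corresponding to $(\beta,\eta)$,

$$E\{\dot U_i(\theta_0)\mid X_i\}=(D_i^TV_i^{-1}D_i,\ 0).$$

The weak law applied to $\dot U_i(\theta_0)-E\{\dot U_i(\theta_0)\mid X_i\}$, together with (C3), gives $n^{-1}\dot U(\theta_0)=(H,0)+o_P(1)$. By (C2) and Markov's inequality, $n^{-1}\dot U(\theta)=(H,0)+o_P(1)$ uniformly on $N_n=\{\|\theta-\theta_0\|\le n^{-1/4}\}$. Hence, by the mean value inequality,

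$$e_n(\theta)=n^{-1/2}U(\theta)-Z_n-n^{1/2}H(\beta-\beta_0)$$

has Lipschitz constant $o_P(n^{1/2})$ on $N_n$. Also $e_n(\theta_0)=0$.

Now let $\theta_n(u)=(\beta,\hat\eta(\beta))$ with $\beta=\beta_0+n^{-1/2}u$. Since, with probability tending to one,

$$\|\hat\alpha\{\beta_0,\hat\phi(\beta_0)\}-\alpha_0\|\le K_n|\hat\phi(\beta_0)-\phi_0|+\|\hat\alpha(\beta_0,\phi_0)-\alpha_0\|,$$

hypotheses 1–3 give $\theta_n(0)-\theta_0=O_P(n^{-1/2})$. By (C4), $\theta_n$ has Lipschitz constant $O_P(n^{-1/2})$ on $\{\|u\|\le C\}$. It therefore maps this ball into $N_n$ with probability tending to one. Finally, $r_n=e_n\circ\theta_n$, so both $r_n(0)$ and the Lipschitz constant of $r_n$ on the ball are $o_P(n^{1/2})\,O_P(n^{-1/2})=o_P(1)$. □

**Lemma 2.** *Let $\mathcal B\supseteq\mathcal A_0$ be fixed, and let $G$ be a random matrix with $\|G\|=o_P(\sqrt n)$. Then (2.4) has a $\sqrt n$-consistent solution $\hat\beta$, any two such solutions agree with probability tending to one, and*

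$$\sqrt n(\hat\beta-\beta_0)_{\mathcal B}=-H_{\mathcal B}^{-1}Z_{n,\mathcal B}+o_P(1).\tag{A.2}$$

**Proof.** Since $\beta_0$ vanishes off $\mathcal B$, every $\beta$ with $\beta_{\mathcal B^c}=0$ can be written as $\beta_0+n^{-1/2}\bar u$, where $\bar u$ is $u\in\mathbb R^{\mathcal B}$ padded with zeros. By (A.1), the system (2.4) becomes

$$u=\xi_n+\rho_n(u),\tag{A.3}$$

where

$$\xi_n=-H_{\mathcal B}^{-1}Z_{n,\mathcal B},\qquad \rho_n(u)=-H_{\mathcal B}^{-1}\big\{r_{n,\mathcal B}(\bar u)+n^{-1/2}G(\beta_{0,\mathcal B}+n^{-1/2}u)\big\}.$$

Here $\xi_n=O_P(1)$ and $\rho_n$ is negligible.

Take any $C_n=O_P(1)$ with $C_n\ge\|\xi_n\|+1$. With probability tending to one, $\rho_n$ is bounded by $1$ and is $\tfrac12$-Lipschitz on $\{\|u\|\le C_n\}$. The right side of (A.3) is then a contraction of this ball into itself. Its fixed point $\hat u$ is measurable as a limit of iterates, and $\hat u-\xi_n=\rho_n(\hat u)=o_P(1)$. Setting $\hat u=0$ on the exceptional event, we obtain existence and (A.2). Given two $\sqrt n$-consistent solutions, choose $C_n$ so that the ball contains both, and use the uniqueness of the fixed point. □

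**Proof of Theorems 1 and 2.** Lemma 2 with $G=0$ provides the solutions of the full and oracle GEE. Since $\hat\beta^{(0)}$ is $\sqrt n$-consistent, (3.2) shows that

$$E_n=\Big\{\max_j|\hat\beta_j^{(0)}-\beta_{0j}|<\min\big(\tau,\tfrac12(b-\tau)\big)\Big\}$$

has probability tending to one. On $E_n$ we have $|\hat\beta_j^{(0)}|<\tau$ for $j\notin\mathcal A_0$, and $|\hat\beta_j^{(0)}|-\tau>\tfrac12(b-\tau)>0$ for $j\in\mathcal A_0$. Thus $\mathcal A=\mathcal A_0$ by (2.3), which proves Theorem 2(i).

On $E_n$, each $j\in\mathcal A_0$ also satisfies $\hat\delta_j=(\tau/|\hat\beta_j^{(0)}|)^{1+\gamma}\le\tau/|\hat\beta_j^{(0)}|$. Therefore

$$0\le\frac{\hat\delta_j}{1-\hat\delta_j}\le\frac{\tau}{|\hat\beta_j^{(0)}|-\tau}\le\frac{2b}{b-\tau}=o(\sqrt n).$$

So Lemma 2 applies with $\mathcal B=\mathcal A_0$, taking $G=\hat G$ on $E_n$ and $G=0$ elsewhere. On $E_n$ this system is equivalent to (2.2), and Theorem 1 follows. The leading term in (A.2) does not depend on $G$ and tends in law to $N(0,\Phi)$ by Lemma 1. This proves both assertions of Theorem 2(ii). □

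**Proof of Proposition 1.** By Lemmas 1 and 2, $\sqrt n(\hat\beta^{(0)}-\beta_0)$ has the nondegenerate limit $N(0,H^{-1}MH^{-1})$. Choose $j\notin\mathcal A_0$, and $k$ with $|\beta_{0k}|=b$. By (2.3), $\mathcal A=\mathcal A_0$ implies

$$\sqrt n\,|\hat\beta_j^{(0)}|\le\sqrt n\,\tau,\qquad \sqrt n\,(b-|\hat\beta_k^{(0)}|)<\sqrt n\,(b-\tau).$$

The left sides have half-normal and normal limits, both with support unbounded above. If either right side were bounded above along a subsequence, the probability of that inequality could not tend to one. Hence (3.2) holds. □
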